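\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\VV}{\boldsymbol{V}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\RITs}{\mathcal{R}_{\mathrm{IT}}^{\mathrm{source}}}
\newcommand{\ROPs}{\mathcal{R}_{\mathrm{OP}}^{\mathrm{source}}}
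\newcommand{\RIT}{\mathcal{R}_{\mathrm{IT}}^{\mathrm{channel}}}
\newcommand{\ROP}{\mathcal{R}_{\mathrm{OP}}^{\mathrm{channel}}}

\title{A First-Moment Analysis of Multi-Terminal Codes\\
Using Constrained-Random-Number Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the formula of Muramatsu and Miyake, which
expresses the capacity region of a general single-hop channel with
finitely many terminals through the spectral entropies of finite-valued
auxiliary sources. Their code is retained. Its average error probability
is bounded directly by using the inequality $1+t\leq e^t$ and a
first-moment count of hash collisions. No balanced-coloring lemma,
typical-set decoder, or approximation of distributions is needed. The
argument applies to all ensembles with the hash property, including known
ensembles of sparse matrices. Their source coding region and their inner
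bound with correlated auxiliary sources are obtained along the way.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main theorem of Muramatsu and
Miyake~\cite[Theorem~3]{MM18}, which describes the capacity region of a
general single-hop multi-terminal channel by entropy functions. An earlier
description by mutual information is due to Somekh-Baruch and
Verd\'u~\cite{SV06}. We analyze the code of~\cite{MM18}, which extends
that of~\cite{CRNG}. Its encoders and decoders are
constrained-random-number generators: they sample a distribution
conditioned on the values of hash functions, which may be sparse matrices.
We also recover the source coding region~\cite[Theorem~1]{MM18} and the
inner bound with correlated auxiliary sources~\cite[Theorem~4]{MM18}. The
later code of~\cite{M22}, which generates groups of auxiliary sources
conditionally on one another, is not treated.

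The direct part in~\cite{MM18} combines a collision-resistance lemma for
a typical-set decoder, a comparison of that decoder with the stochastic
one, a balanced-coloring lemma proved by a second moment, an estimate in
variational distance, and a reduction of common messages to private ones.
The shortest earlier analysis of such codes that we know is that of
Yassaee, Aref, and Gohari~\cite{OSRB}\cite{NAOSRB} for fully random
binning. It has three stages: the bin indices are shown to be nearly
uniform, a Slepian-Wolf code is analyzed, and the result is transferred to
the channel code in variational distance.

We dispense with the first and third stages. The encoders select a word
$z$ with probability $\mu(z)/W$, where $W$ is the mass of the bin of $z$
times the number of bins. Since $1/W$ is convex and decreasing, an upper
bound on the mean of $W$ is all that is required. The decoders contribute
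factors of the same form, and one linear inequality handles all the
factors together. The whole error analysis consists of
(\ref{eq:success})--(\ref{eq:meanV}), and one more paragraph extends it to
sparse matrices.

Several ingredients are borrowed. Bounding the success probability of
stochastic encoders and decoders by the convexity of $1/(t_1\cdots t_m)$
is the technique of Yassaee, Aref, and Gohari~\cite{YAG}, who apply it to
independently drawn codewords. Our decoder estimate is essentially that
of~\cite[Theorem~2]{NAOSRB}, and the mean mass of a bin is computed
in~\cite{HAY} and~\cite[Appendix~A]{OSRB}. The converse is a standard
information-spectrum argument~\cite{HAN}\cite{MK95}, with the messages
serving as auxiliary sources as in~\cite{MM18}. Our contribution is to
apply the convexity argument directly to the constrained encoder, in a
linear form that also accommodates non-universal hash functions. The
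capacity formula alone could also be approached with independent random
codewords and threshold decoding as in~\cite{H98}, but that argument yields
neither this code, nor sparse matrices, nor correlated auxiliary sources.

We use the following conventions. The index sets $\cS$, $\I$, and $\J$ are
finite, $k\equiv|\cS|$, rates are nonnegative, and logarithms have
base~$2$. Each $Z_s^n$ takes values in a finite set $\Z_s^n$, while channel
alphabets and side information are arbitrary. No relation between
different block lengths is assumed. The spectral entropy rates $\uH$ and
$\oH$ are defined in Appendix~\ref{sec:ispec}. A set used as a subscript
denotes a tuple or a product, as in $z_{\A}\equiv\{z_s\}_{s\in\A}$,
$f_{\A}(z_{\A})\equiv\{f_s(z_s)\}_{s\in\A}$, and
$\C_{\A}\equiv\prod_{s\in\A}\C_s$. We write $\mu$ for the (conditional)
probability mass function indicated by its arguments, with
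$\mu(z_{\emptyset})=|\C_{\emptyset}|=1$, and $\chi$ for an indicator. We
often suppress $n$.

Let $\alpha\geq1$ and $\beta\geq0$. A random function $h$ into a finite set
$\V$ has the {\em $(\alpha,\beta)$-hash property}~\cite{HASH-BC} if, for
every $u$, those collision probabilities $\Prob(h(u')=h(u))$, $u'\neq u$,
that exceed $\alpha/|\V|$ have sum at most $\beta$. The case
$(\alpha,\beta)=(1,0)$ is two-universality~\cite{CW}, and a uniformly
random function is an example. We put
\begin{equation*}
 \eta\equiv 2(\alpha^{2k}-1)+4k\beta,
\end{equation*}
which is zero in that case.

\section{Construction of Source Code}
\label{sec:source}

We begin with source coding, which introduces the decoder. The theorems of
this section are not needed for the channel code.

Let $(\ZZ_{\cS},\YY_{\J})\equiv\{(Z^n_{\cS},Y^n_{\J})\}_{n=1}^{\infty}$ be
a general source. Encoder $s\in\cS$ maps $Z_s^n$ to a codeword in a finite
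set $\C_s$. Decoder $j\in\J$ observes $Y_j^n$ and the codewords indexed by
$\D_j\subset\cS$, and estimates $Z^n_{\D_j}$. Each terminal may use its own
independent randomness. Let $\ROPs$ consist of the vectors
$\{r_s\}_{s\in\cS}$ for which some sequence of codes satisfies
$\limsup_{n}n^{-1}\log|\C_s|\leq r_s$ for every $s$, and makes all
estimates correct with probability tending to one. Let $\RITs$ consist of
the vectors satisfying
\begin{equation}
 \sum_{s\in\A}r_s\geq\oH(\ZZ_{\A}|\YY_j,\ZZ_{\D_j\setminus\A})
 \quad\text{for all}\ j\in\J\ \text{and}\ \emptyset\neq\A\subset\D_j.
 \label{eq:dec}
\end{equation}

\begin{thm}[{\cite[Theorem~1]{MM18}}]
\label{thm:source}
$\ROPs=\RITs$.
\end{thm}

The converse is proved in Appendix~\ref{sec:converse}. For the direct part,
encoder $s$ sends $c_s\equiv f_s(Z_s)$, where $f_s:\Z_s\to\C_s$. Decoder
$j$ draws its estimate $\hZ_{\D_j}$ from the distribution proportional to
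\begin{equation}
 \mu(z_{\D_j}|y_j)\,\chi(f_{\D_j}(z_{\D_j})=c_{\D_j}).
 \label{eq:decoder}
\end{equation}
Here and below, a generator returns a fixed element when all its weights
vanish. Let $\Error(f)$ be the error probability of this code, and define
the random variable
\begin{equation}
 \Delta_{j,\A}\equiv
 \frac1{|\C_{\A}|\,\mu(Z_{\A}|Y_j,Z_{\D_j\setminus\A})}.
 \label{eq:Delta}
\end{equation}
The next bound is proved in Appendices~\ref{sec:main} and~\ref{sec:hash}.

\begin{thm}
\label{thm:source-bound}
If the functions $f_s$ are drawn independently and have the
$(\alpha,\beta)$-hash property, then
\begin{equation*}
 E[\Error(f)]\leq
 E\Bigg[\min\Bigg\{1,\sum_{j\in\J}\sum_{\emptyset\neq\A\subset\D_j}
 \Delta_{j,\A}\Bigg\}\Bigg]+\eta.
\end{equation*}
\end{thm}

Suppose that (\ref{eq:dec}) holds strictly and $n^{-1}\log|\C_s|\to r_s$.
Every $\Delta_{j,\A}$ then tends to zero in probability by the definition
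of $\oH$, so the bound tends to zero whenever $\alpha\to1$ and $\beta\to0$.
Since $\ROPs$ is closed (Appendix~\ref{sec:ispec}), this proves
$\ROPs\supset\RITs$.

\section{Construction of Channel Code}

\subsection{General Formula for Capacity Region}

A general channel is a sequence
$\{\mu_{Y^n_{\J}|X^n_{\I}}\}_{n=1}^{\infty}$ of transition probabilities.
The messages $M_s$, $s\in\cS$, are independent and uniform on finite sets
$\M_s$. Encoder $i\in\I$ produces $X_i^n$ from $M_{\cS_i}$, and decoder
$j\in\J$ estimates $M_{\D_j}$ from $Y_j^n$, where $\cS_i$ and $\D_j$ are
arbitrary subsets of $\cS$. Each terminal may again use its own independent
randomness. Let $\ROP$ consist of the vectors $\{R_s\}_{s\in\cS}$ for which
some sequence of codes satisfies $\liminf_{n}n^{-1}\log|\M_s|\geq R_s$ for
every $s$, and makes all estimates correct with probability tending to one.

We consider auxiliary sources $\ZZ_{\cS}$ and inputs whose joint
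distribution has the form
\begin{equation}
 \mu_{Z^n_{\cS}X^n_{\I}Y^n_{\J}}
 =\mu_{Y^n_{\J}|X^n_{\I}}
 \Bigg[\prod_{i\in\I}\mu_{X_i^n|Z^n_{\cS_i}}\Bigg]\mu_{Z^n_{\cS}}.
 \label{eq:joint}
\end{equation}
Let $\RIT$ consist of the nonnegative vectors $\{R_s\}_{s\in\cS}$ for which
there are distributions (\ref{eq:joint}) with mutually independent
$\{Z_s^n\}_{s\in\cS}$, and positive numbers $\{r_s\}_{s\in\cS}$, satisfying
(\ref{eq:dec}) and
\begin{equation}
 R_s+r_s\leq\uH(\ZZ_s)\quad\text{for all}\ s\in\cS.
 \label{eq:enc-single}
\end{equation}
The main theorem is as follows.

\begin{thm}[{\cite[Theorem~3]{MM18}}]
\label{thm:channel}
$\ROP=\RIT$.
\end{thm}

The converse is proved in Appendix~\ref{sec:converse}. We state the direct
part in a form that also permits correlation.

\begin{thm}
\label{thm:block}
Let $\cS$ be partitioned into blocks so that each $\cS_i$ is a union of
blocks. In (\ref{eq:joint}), assume that the tuples $Z^n_{\B}$ belonging to
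the different blocks $\B$ are mutually independent. Assume that $R_s\geq0$
and $r_s>0$, $s\in\cS$, satisfy (\ref{eq:dec}) and
\begin{equation}
 \sum_{s\in\A}[R_s+r_s]\leq\uH(\ZZ_{\A})
 \quad\text{for every nonempty subset $\A$ of a block.}
 \label{eq:enc}
\end{equation}
Then $\{R_s\}_{s\in\cS}$ is achieved by codes of the form given in
Section~\ref{sec:code}. If $\Z_s^n=\mathrm{GF}(q_s)^n$ for every $s$, it is
also a limit of rate vectors achieved by such codes whose hash functions
are matrices with $O(\log n)$ nonzero entries per column.
\end{thm}

Taking singletons as the blocks gives $\ROP\supset\RIT$. When the sets
$\cS_i$ partition $\cS$, taking them as the blocks
gives~\cite[Theorem~4]{MM18}.

\subsection{Code Construction}
\label{sec:code}

Fix blocks and a distribution as in Theorem~\ref{thm:block}.
Following~\cite{MM18}, we choose functions $f_s:\Z_s\to\C_s$ and
$g_s:\Z_s\to\M_s$ and a vector $c\in\C_{\cS}$, all known to every terminal.
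Given messages $m_{\cS}$, a word $\tZ_{\B}$ is drawn for each block $\B$
from the distribution proportional to
\begin{equation}
 \mu(z_{\B})\,\chi(f_{\B}(z_{\B})=c_{\B},\ g_{\B}(z_{\B})=m_{\B}).
 \label{eq:encoder}
\end{equation}
Encoder $i$ obtains $X_i$ by passing $\tZ_{\cS_i}$ through
$\mu_{X_i|Z_{\cS_i}}$. Decoder $j$ draws $\hZ_{\D_j}$ according to
(\ref{eq:decoder}) and outputs $g_{\D_j}(\hZ_{\D_j})$.

Encoders that share a block must obtain the same $\tZ_{\B}$. We therefore
realize (\ref{eq:encoder}) as a function of $m_{\B}$ and a seed
$\omega_{\B}$ uniform on $[0,1]$, and fix the seeds $\omega$ as part of the
code, together with $(f,g,c)$. The seed of a block used by only one encoder
may instead remain private to that encoder. Let $\Error(f,g,c,\omega)$ be
the error probability. The next bound is proved in
Appendices~\ref{sec:main} and~\ref{sec:hash}.

\begin{thm}
\label{thm:channel-bound}
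In this construction, draw all the $f_s$, $g_s$, $c_s$, and $\omega_{\B}$
independently, where $f_s$ and $g_s$ have the $(\alpha,\beta)$-hash
property and $c_s$ and $\omega_{\B}$ are uniform. Then, for every $n$,
\begin{equation*}
 E[\Error(f,g,c,\omega)]\leq E[\min\{1,\Gamma\}]+\eta,
\end{equation*}
where $(Z_{\cS},Y_{\J})$ is distributed according to (\ref{eq:joint}) and
\begin{equation}
 \Gamma\equiv
 \sum_{\emptyset\neq\A\subset\cS}|\C_{\A}||\M_{\A}|\,\mu(Z_{\A})
 +\sum_{j\in\J}\ \sum_{\A\subset\D_j:\,|\M_{\A}|>1}\Delta_{j,\A}.
 \label{eq:Gamma}
\end{equation}
\end{thm}

Conditions (\ref{eq:enc}) and (\ref{eq:dec}) control the first and second
sums, respectively. This gives Theorem~\ref{thm:block}, as shown in
Appendix~\ref{sec:limit}.

\begin{rem}
We average over $f$ as well as $g$. The intermediate result
\cite[Theorem~6]{MM18} instead starts from an arbitrary source code $f$,
and asserts that strict inequality in (\ref{eq:enc}) yields a channel code
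with error at most $\Error(f)+o(1)$. Its proof uses
$\mu(z_{\cS})=\mu(z_{\A})\mu(z_{\cS\setminus\A})$. This holds for the
independent sources needed in Theorem~\ref{thm:channel}, but the assertion
can fail for correlated ones. Take one encoder and one decoder for
$\cS=\{1,2\}$, with $Y=X=(Z_1,Z_2)$, $Z_1=U$, and $Z_2=(U,U')$, where $U$
and $U'$ are independent uniform $n$-bit strings. Let $f_1$ keep
$\lfloor n/4\rfloor$ bits, let $f_2(U,U')=U$, and let $R_1=R_2=1/4$. Then
$\Error(f)=0$, and (\ref{eq:enc}) holds strictly with $(r_1,r_2)=(1/4,1)$.
Yet $c_2$ determines $Z_1$, so at most one value of the first message can
be encoded.
\end{rem}

\section{Application to Multiple Access Channel}

Consider a stationary memoryless channel with two encoders and one decoder,
where $\cS=\{0,1,2\}$, $\cS_i=\{0,i\}$, and all three messages are decoded.
Take (\ref{eq:joint}) to be i.i.d.\ with independent $Z_0$, $Z_1$, and
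$Z_2$, so that the spectral entropy rates are Shannon entropies. If
\begin{equation*}
 \sum_{s\in\A}R_s<I(Z_{\A};Y|Z_{\cS\setminus\A})
 \quad\text{for all}\ \emptyset\neq\A\subset\cS,
\end{equation*}
then the numbers $r_s\equiv H(Z_s)-R_s$ are positive and satisfy
(\ref{eq:dec}) and (\ref{eq:enc-single}). Theorem~\ref{thm:channel} thus
gives the achievability of these rates, which is known from~\cite{H79}.

\section{Application to Broadcast Channel}

Consider one encoder with two private messages, so that $\cS=\{1,2\}$ is a
single block and $\D_j=\{j\}$. Put $N_s\equiv|\C_s||\M_s|$. With
two-universal functions, Theorem~\ref{thm:channel-bound} gives a code whose
error probability is at most
\begin{equation*}
 E\Bigg[\min\Bigg\{1,\ N_1N_2\,\mu(Z_1,Z_2)
 +\sum_{s=1}^2\bigg[N_s\,\mu(Z_s)+\frac1{|\C_s|\,\mu(Z_s|Y_s)}\bigg]
 \Bigg\}\Bigg].
\end{equation*}
In the i.i.d.\ case, choosing $r_s$ slightly above $H(Z_s|Y_s)$ in
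Theorem~\ref{thm:block} gives Marton's conditions~\cite{M79}, namely
$R_s<I(Z_s;Y_s)$ for $s\in\{1,2\}$ and
$R_1+R_2<I(Z_1;Y_1)+I(Z_2;Y_2)-I(Z_1;Z_2)$.

\appendix

\subsection{Entropy for General Sources}
\label{sec:ispec}

For $(\UU,\VV)\equiv\{(U^n,V^n)\}_{n=1}^{\infty}$ with each $U^n$
finite-valued, the spectral entropy rates~\cite{HAN} are
\begin{align*}
 \uH(\UU)&\equiv\sup\big\{\theta:
 \Prob\big(\mu(U^n)>2^{-n\theta}\big)\to0\big\},
 \\
 \oH(\UU|\VV)&\equiv\inf\big\{\theta:
 \Prob\big(\mu(U^n|V^n)<2^{-n\theta}\big)\to0\big\}.
\end{align*}

\begin{lem}
\label{lem:list}
Let $L_n$ be a list of at most $K_n$ values, computed from $V^n$ and from
randomness independent of $(U^n,V^n)$. If $\Prob(U^n\notin L_n)\to0$, then
$\oH(\UU|\VV)\leq\limsup_n n^{-1}\log K_n$.
\end{lem}
\begin{IEEEproof}
Let $\e>0$. The entries of $L_n$ with conditional mass at most
$2^{-n\e}/K_n$ have total conditional mass at most $2^{-n\e}$. Hence
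$\Prob(\mu(U^n|V^n)\leq2^{-n\e}/K_n)\leq\Prob(U^n\notin L_n)+2^{-n\e}\to0$.
\end{IEEEproof}

We also recall why $\ROPs$ and $\ROP$ are closed. Given a convergent
sequence of achievable vectors, choose $n_1<n_2<\cdots$ so that, for
$n\geq n_t$, the codes for the $t$-th vector have error at most $1/t$ and
meet their rate constraints to within $1/t$. Using these codes for
$n_t\leq n<n_{t+1}$ achieves the limit.

\subsection{Proof of $\ROPs\subset\RITs$ and $\ROP\subset\RIT$}
\label{sec:converse}

In both cases we apply Lemma~\ref{lem:list} to $U^n\equiv Z^n_{\A}$ and
$V^n\equiv(Y_j^n,Z^n_{\D_j\setminus\A})$, where $j\in\J$ and
$\emptyset\neq\A\subset\D_j$.

Suppose that source codes achieve $\{r_s\}_{s\in\cS}$. Encode
$Z^n_{\D_j\setminus\A}$, run decoder $j$ with every possible value of the
remaining codewords $c_{\A}$, and list the resulting estimates of
$Z^n_{\A}$. This list has at most $|\C_{\A}|$ entries and contains
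$Z^n_{\A}$ whenever the actual decoding succeeds. The lemma gives
(\ref{eq:dec}).

Suppose that channel codes achieve $\{R_s\}_{s\in\cS}$. Let $Z_s^n$ consist
of $M_s$ and $n$ fresh fair bits, which the encoders ignore, and put
$r_s\equiv1$. The extra bits serve only to make $r_s$ positive. The $Z_s^n$
are independent and uniform, and the code induces a distribution of the
form (\ref{eq:joint}). We have
$\uH(\ZZ_s)=\liminf_n n^{-1}\log|\M_s|+1\geq R_s+r_s$, which is
(\ref{eq:enc-single}). The estimate of $M_{\A}$ made by decoder $j$, paired
with all values of the extra bits, is a list of size $2^{n|\A|}$. The lemma
again gives (\ref{eq:dec}).
\hfill\IEEEQED

\subsection{Proof of Theorems~\ref{thm:source-bound}
and~\ref{thm:channel-bound} for Two-Universal Functions}
\label{sec:main}

We first prove Theorem~\ref{thm:channel-bound}. Write $z\equiv z_{\cS}$ and
$y\equiv y_{\J}$. We may restrict attention to pairs for which $\mu(z)$ and
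all $\mu(z_{\D_j}|y_j)$ are positive. Define
\begin{align*}
 W&\equiv|\C_{\cS}||\M_{\cS}|\sum_{z'\in\Z_{\cS}}\mu(z')\,
 \chi\big(f(z')=f(z),\ g(z')=g(z)\big),
 \\
 V_j&\equiv\sum_{z'\in\Z_{\D_j}}\frac{\mu(z'|y_j)}{\mu(z_{\D_j}|y_j)}\,
 \chi\big(f_{\D_j}(z')=f_{\D_j}(z_{\D_j}),\
 g_{\D_j}(z')\neq g_{\D_j}(z_{\D_j})\big).
\end{align*}

Fix $f$ and $g$, and leave $c$, $\omega$, and the messages random. The pair
$(c,M_{\cS})$ is uniform and the blocks are independent. By
(\ref{eq:encoder}), the event $\{c=f(z),\ M_{\cS}=g(z),\ \tZ_{\cS}=z\}$
therefore has probability $\mu(z)/W$. These events are disjoint for
different $z$. Given such an event, the channel output has distribution
$\mu_{Y_{\J}|Z_{\cS}}(\cdot|z)$. Given also the output $y$, the generator
(\ref{eq:decoder}) assigns weight at least $\mu(z_{\D_j}|y_j)$ to words
carrying the correct messages, and weight $V_j\,\mu(z_{\D_j}|y_j)$ to all
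other words. The decoders sample independently, so
\begin{equation}
 1-E_{c,\omega}[\Error(f,g,c,\omega)]\geq E_{Z_{\cS}Y_{\J}}[Q],
 \qquad
 Q\equiv\frac1{W\prod_{j\in\J}(1+V_j)},
 \label{eq:success}
\end{equation}
where the last expectation is under (\ref{eq:joint}), a distribution that
does not depend on $(f,g)$. From $1+t\leq e^t$ we obtain
\begin{equation}
 Q\geq\exp\Bigg(1-W-\sum_{j\in\J}V_j\Bigg)\geq2-W-\sum_{j\in\J}V_j.
 \label{eq:tangent}
\end{equation}

Now fix $(z,y)$ and average over $(f,g)$. In $W$, group the words $z'$ by
the set $\A$ of indices at which they agree with $z$. Such a group has mass
at most $\mu(z_{\A})$, and each of its words collides with $z$ with
probability at most $1/(|\C_{\cS\setminus\A}||\M_{\cS\setminus\A}|)$. Thus
\begin{equation}
 E_{f,g}[W]\leq
 1+\sum_{\emptyset\neq\A\subset\cS}|\C_{\A}||\M_{\A}|\,\mu(z_{\A}).
 \label{eq:meanW}
\end{equation}
In $V_j$, group the words by the set $\A$ of indices at which they differ
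from $z_{\D_j}$. Such a group can change a message only if $|\M_{\A}|>1$.
It has conditional mass at most $\mu(z_{\D_j\setminus\A}|y_j)$, and each of
its words collides under $f_{\D_j}$ with probability at most $1/|\C_{\A}|$.
Thus
\begin{equation}
 E_{f,g}[V_j]\leq\sum_{\A\subset\D_j:\,|\M_{\A}|>1}
 \frac{\mu(z_{\D_j\setminus\A}|y_j)}{|\C_{\A}|\,\mu(z_{\D_j}|y_j)}
 =\sum_{\A\subset\D_j:\,|\M_{\A}|>1}\Delta_{j,\A}.
 \label{eq:meanV}
\end{equation}
By (\ref{eq:tangent})--(\ref{eq:meanV}) and $Q\geq0$, we have
$E_{f,g}[Q]\geq1-\min\{1,\Gamma\}$ at each $(z,y)$. Averaging
(\ref{eq:success}) over $(f,g)$ and exchanging the two expectations of the
nonnegative quantity $Q$ proves Theorem~\ref{thm:channel-bound}.

For Theorem~\ref{thm:source-bound}, replace $W$ by $1$, each $g_s$ by the
identity, and $\Gamma$ by the double sum in that theorem. The success
probability of the source code is then exactly $E_{Z_{\cS}Y_{\J}}[Q]$. The
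bound follows from (\ref{eq:tangent}) and (\ref{eq:meanV}), with the sum
taken over all nonempty $\A\subset\D_j$.
\hfill\IEEEQED

\subsection{Extension to the $(\alpha,\beta)$-Hash Property}
\label{sec:hash}

This subsection is not needed for Theorems~\ref{thm:source}
and~\ref{thm:channel}. Fix $(z,y)$. For each random function $h=f_s$ or
$h=g_s$, with range $\V$, call $u\neq z_s$ {\em exceptional} if
$\Prob(h(u)=h(z_s))>\alpha/|\V|$. Let $\cE_h$ be the event that no
exceptional $u$ collides with $z_s$. Then $\Prob(\cE_h)\geq1-\beta$, and
\begin{equation*}
 \Prob\big(\cE_h\ \text{and}\ h(u)=h(z_s)\big)\leq\alpha/|\V|
 \quad\text{for every}\ u\neq z_s,
\end{equation*}
because the left side is zero for exceptional $u$. Let $\cE$ be the
intersection of these events, of which there are at most $2k$. Since the
functions are independent, (\ref{eq:meanW}) and (\ref{eq:meanV}) hold for
$\chi(\cE)W$ and $\chi(\cE)V_j$ with the right sides multiplied by
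$\alpha^{2k}$. Multiplying (\ref{eq:tangent}) by $\chi(\cE)$ gives
\begin{equation*}
 E_{f,g}[Q]\geq E_{f,g}[\chi(\cE)Q]
 \geq2(1-2k\beta)-\alpha^{2k}(1+\Gamma),
\end{equation*}
which is at least $1-\Gamma-\eta$ when $\Gamma\leq1$. Hence
$E_{f,g}[Q]\geq1-\min\{1,\Gamma\}-\eta$ in all cases, and
Theorems~\ref{thm:source-bound} and~\ref{thm:channel-bound} follow as
before.
\hfill\IEEEQED

Like~\cite{MM18}, we take the existence of sparse ensembles
from~\cite[Section~III-B]{HASH-BC}. For every finite field
$\mathrm{GF}(q)$ and every $0<r<\log q$, there are random matrices acting
on $\mathrm{GF}(q)^n$, with $O(\log n)$ nonzero entries per column, that
have the $(\alpha_n,\beta_n)$-hash property with $\alpha_n\to1$ and
$\beta_n\to0$. Their range $\V$, the union of their images, satisfies
$n^{-1}\log|\V|\to r$. This fact is used only for the statements about
sparse matrices.

\subsection{Proof of Theorem~\ref{thm:block}}
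\label{sec:limit}

We first make the relevant inequalities strict, taking care that a zero
rate cannot be lowered. Put
\begin{equation*}
 (R'_s,r'_s)\equiv
 \begin{cases}
  (R_s-(k+1)\e,\ r_s+k\e)&\text{if}\ R_s>0,\\
  (0,\ r_s-\e)&\text{if}\ R_s=0,
 \end{cases}
\end{equation*}
where $\e>0$ is small enough that every positive rate stays positive. Take
any ensembles with $\alpha\to1$ and $\beta\to0$, for instance uniformly
random functions, such that $n^{-1}\log|\C_s|\to r'_s$,
$n^{-1}\log|\M_s|\to R'_s$, and $|\M_s|=1$ when $R_s=0$. We show that each
of the finitely many terms of (\ref{eq:Gamma}) tends to zero in
probability.

We have $R'_s+r'_s=R_s+r_s-\e$ for every $s$. If $\A$ is a nonempty subset
of a block, (\ref{eq:enc}) therefore gives
$|\C_{\A}||\M_{\A}|\,\mu(Z_{\A})\leq2^{-n\e/2}$ with probability tending to
one. For a general nonempty $\A$, this term is the product of the
corresponding terms for the nonempty sets $\A\cap\B$.

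If $|\M_{\A}|>1$, then $\A$ contains an index with $R_s>0$, so
\begin{equation*}
 \sum_{s\in\A}r'_s\geq\sum_{s\in\A}r_s+k\e-(k-1)\e=\sum_{s\in\A}r_s+\e.
\end{equation*}
For such $\A\subset\D_j$, condition (\ref{eq:dec}) gives
$\Delta_{j,\A}\leq2^{-n\e/2}$ with probability tending to one.

It follows that $E[\min\{1,\Gamma\}]+\eta\to0$. By
Theorem~\ref{thm:channel-bound}, we can choose $(f,g,c,\omega)$ for each
$n$ so that the error tends to zero, and hence $\{R'_s\}_{s\in\cS}$ is
achieved. If $\Z_s^n=\mathrm{GF}(q_s)^n$, then
$R'_s+r'_s<\uH(\ZZ_s)\leq\log q_s$, so the sparse ensembles of
Appendix~\ref{sec:hash} may be used, with $g_s$ the zero map when $R_s=0$.
Letting $\e\to0$ and applying the diagonal argument of
Appendix~\ref{sec:ispec} completes the proof of Theorem~\ref{thm:block},
and with it that of Theorem~\ref{thm:channel}.
\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{CW}
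J.~L.~Carter and M.~N.~Wegman,
``Universal classes of hash functions,''
{\it J.\ Comput.\ Syst.\ Sci.}, vol.~18, pp.~143--154, 1979.
\bibitem{H79}
T.~S.~Han,
``The capacity region of general multiple-access channel with certain
correlated sources,''
{\it Inform.\ Contr.}, vol.~40, pp.~37--60, 1979.
\bibitem{H98}
T.~S.~Han,
``An information-spectrum approach to capacity theorems for the general
multiple-access channel,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~44, pp.~2773--2795, 1998.
\bibitem{HAN}
T.~S.~Han,
{\it Information-Spectrum Methods in Information Theory}, Springer, 2003.
\bibitem{HAY}
M.~Hayashi,
``Exponential decreasing rate of leaked information in universal random
privacy amplification,'' {\tt arXiv:0904.0308}, 2009.
\bibitem{M79}
K.~Marton,
``A coding theorem for the discrete memoryless broadcast channel,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~25, pp.~306--311, 1979.
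\bibitem{MK95}
S.~Miyake and F.~Kanaya,
``Coding theorems on correlated general sources,''
{\it IEICE Trans.\ Fundamentals}, vol.~E78-A, pp.~1063--1070, 1995.
\bibitem{CRNG}
J.~Muramatsu,
``Channel coding and lossy source coding using a generator of constrained
random numbers,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~60, pp.~2667--2686, 2014.
\bibitem{M22}
J.~Muramatsu,
``Channel codes for relayless networks with general message access
structure,'' {\tt arXiv:2206.00792}, 2022.
\bibitem{HASH-BC}
J.~Muramatsu and S.~Miyake,
``Construction of Slepian-Wolf source code and broadcast channel code based
on hash property,'' {\tt arXiv:1006.5271}, 2010.
\bibitem{MM18}
J.~Muramatsu and S.~Miyake,
``Multi-terminal codes using constrained-random-number generators,''
{\tt arXiv:1801.02875}, 2018.
\bibitem{SV06}
A.~Somekh-Baruch and S.~Verd\'u,
``General relayless networks: representation of the capacity region,''
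{\it Proc.\ 2006 IEEE Int.\ Symp.\ Inform.\ Theory}, pp.~2408--2412, 2006.
\bibitem{OSRB}
M.~H.~Yassaee, M.~R.~Aref, and A.~Gohari,
``Achievability proof via output statistics of random binning,''
{\tt arXiv:1203.0730}, 2012.
\bibitem{NAOSRB}
M.~H.~Yassaee, M.~R.~Aref, and A.~Gohari,
``Non-asymptotic output statistics of random binning and its
applications,'' {\tt arXiv:1303.0695}, 2013.
\bibitem{YAG}
M.~H.~Yassaee, M.~R.~Aref, and A.~Gohari,
``A technique for deriving one-shot achievability results in network
information theory,'' {\tt arXiv:1303.0696}, 2013.
\end{thebibliography}
\end{document}
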